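\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Lemma]{lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\bp}{\mathbf p}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Experiment-Constrained D-Optimal Designs\\ without the Pricing Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study D-optimal design when the allowable experiments are the integer points of a polytope. For $p$ parameters and $k$ runs, Pillai et al.\ showed that local search with a $1/\rho$-approximate pricing algorithm has efficiency at least $\frac{k-p+1}{k}\cdot\frac{p}{p+k(\rho-1)}$. Under the same hypothesis we obtain $(1-\eps)\gamma/\rho$, where $\gamma\ge 1/e$ is the rounding guarantee known for explicitly listed experiments. Our two main results need no pricing hypothesis. For full models of any fixed order, with a fixed number of levels and of knapsack constraints with polynomially bounded coefficients, we obtain efficiency $(1-\eps)\gamma$ in polynomial time. This holds although, as we show, second-order pricing is NP-hard to approximate within any constant. For first-order models with many factors, and any number of side constraints of arbitrary signs that leave enough slack, we obtain efficiency $1-\eps$ for every budget, including $k=p$.
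\end{abstract}

\section{Introduction.}
An experimenter who can afford only $k$ runs has to decide how to set $d$ factors in each of them. The D-optimality criterion asks for the runs that maximize the determinant of the information matrix, which makes the confidence ellipsoid of the least-squares estimate as small as possible~\cite{Fed}. We study this problem when the allowable runs are described by constraints and are too numerous to list, in the formulation of Pillai, Ponte, Fampa, Lee, Singh and Xie~\cite{PPFLSX}.

Each factor has $L\ge2$ levels, and the allowable experiments are
\[
\cY:=\{x\in\{0,\dots,L-1\}^d: Ax\le b\},
\]
where $A$ has rows $a_1^\top,\dots,a_m^\top$ and $m\ge1$. A \emph{model} is a set $\cM$ of $p$ monomials, and its \emph{order} is their largest degree. The values of these monomials at $x$ form the \emph{design point} $\bp(x)\in\R^p$. In the \emph{full first-order model}, $\bp(x)=(1,x)$. Put $\cP:=\{\bp(x):x\in\cY\}$. We assume throughout that $\cP$ spans $\R^p$ and that $k\ge p$. The \emph{experiment-constrained D-optimal design problem} is
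\begin{equation}\tag{ECD-Opt}
\phi:=\max\Big\{\ln\det S:\ S=\sum_{j=1}^k\bp(x^j)\bp(x^j)^\top,\ x^1,\dots,x^k\in\cY\Big\}.
\end{equation}
For a distribution $\mu$ of experiments, let $M(\mu):=\E_\mu[\bp(x)\bp(x)^\top]$. The \emph{continuous relaxation} has value $\phi_R:=\max_\mu\ln\det(kM(\mu))\ge\phi$, where $\mu$ ranges over the distributions on $\cY$. We call $(\det S/e^{\phi_R})^{1/p}$ the \emph{efficiency} of a design.

The algorithms of \cite{PPFLSX} reach $\cP$ through the \emph{pricing problem}
\begin{equation}\tag{Sub}\label{sub}
\max_{v\in\cP}v^\top Gv,\qquad G\succeq0 .
\end{equation}
Their main theorem turns a $1/\rho$-approximation algorithm for \eqref{sub} into a local search with efficiency at least
\begin{equation}\label{old}
\frac{k-p+1}{k}\cdot\frac{p}{p+k(\rho-1)} .
\end{equation}
This equals $1/(\rho p)$ at $k=p$, and for fixed $\rho>1$ it tends to zero as $k$ grows. They verify the hypothesis, with $\rho=\pi/2$, for the two-level first-order model without side constraints, and they ask what can be achieved for second-order models.

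More is known when $\cP$ is an explicit list. Local search was analyzed by Madan et al.~\cite{MSTX} and by Lau and Zhou~\cite{LZ}. The rounding algorithms of Nikolov~\cite{Nik} (for $k=p$) and of Singh and Xie~\cite{SX} have efficiency
\[
\gamma:=\Big(\frac{k!}{(k-p)!\,k^p}\Big)^{1/p}\ \ge\ \max\Big\{\frac1e,\ \frac{k-p+1}{k}\Big\}.
\]
For $k=p$ and some $\eps>0$, finding a design with $\det S\ge(1-\eps)^pe^\phi$ is NP-hard~\cite{DEFM}. Later guarantees for column generation~\cite{ACG} and for matroid constraints on the chosen set~\cite{BX,Lad} also take a list as input. For implicit sets, Ponte, Fampa and Lee~\cite{PFL} use row generation with integer-programming subproblems. Freise, Holling and Schwabe~\cite{FHS} use symmetry to solve the two-level first-order relaxation under cardinality bounds; see \cite{FS} for interactions. We know of no earlier polynomial-time approximation scheme under general knapsack constraints, even for the relaxation.

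\subsection{Our results and contributions.}
Polynomial time means polynomial in $k$ and the input length. Our randomized algorithms succeed with probability at least $1/2$, which can be raised by repeating them and keeping the best design.

\medskip\noindent\textbf{Approximate pricing.}
We first improve both factors of \eqref{old} under the same hypothesis.

\begin{restatable}{theorem}{thmone}\label{t1}
Assume that \eqref{sub} has a polynomial-time $1/\rho$-approximation algorithm, where $\rho\ge1$. For every $\eps\in(0,1)$, local search followed by greedy deletion makes $\mathrm{poly}(k,1/\eps,\ln\rho)$ calls to it and returns a design with
\[
\det S\ge e^{\phi_R}\big((1-\eps)\gamma/\rho\big)^p .
\]
\end{restatable}

The proof is a short combination of known ideas. The factor $1/\rho$ is unavoidable for a method that sees only the answers to \eqref{sub}: if $\cP=\cP_0\cup\sqrt\rho\,\cP_0$, all the answers may lie in $\cP_0$. Moreover, for second-order models the hypothesis fails for every constant $\rho$ unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{hard}). Our main results therefore avoid \eqref{sub}.

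\medskip\noindent\textbf{Removing the loss $\rho$.}
Call a model of order $\ell$ \emph{$C$-full} if it contains every divisor of each of its monomials, and its square-free monomials of degree $\ell$ are exactly those in the variables of some set $F$ of at least $d/C$ factors. Full models are $1$-full.

\begin{restatable}{theorem}{thmtwo}\label{t2}
Fix $\ell,L,m,C$ and $\eps\in(0,1)$. Consider $C$-full models of order $\ell$ with $A\ge0$ and $b>0$, where every nonzero coefficient satisfies $a_{ri}\ge d^{-C}b_r$. For every $k\ge p$, a randomized polynomial-time algorithm returns a design with
\[
\det S\ge e^{\phi_R}\big((1-\eps)\gamma\big)^p .
\]
\end{restatable}

The proof gives an approximation scheme for the continuous relaxation. The condition on the coefficients holds for polynomially bounded integer data, and a single factor may use a constant share of a knapsack. All three families of instances tested in \cite{PPFLSX} are covered.

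\medskip\noindent\textbf{Removing the loss $\gamma$ as well.}
Now let $A$ have any number of rows and arbitrary signs. Put $\cK:=\{x\in[0,L-1]^d:Ax\le b\}$, $\Gamma:=1+\ln m$ and
\[
s_r:=\Big(\Gamma\max_{x\in\cK}\sum_i a_{ri}^2\,x_i(L-1-x_i)\Big)^{1/2}+\Gamma(L-1)\|a_r\|_\infty .
\]
This is the usual error scale of randomized rounding in row $r$. Call the side constraints \emph{$W$-wide} if some $\bar x\in\cK$ has $b_r-a_r^\top\bar x\ge Ws_r$ for all $r$. For $W\ge1$, each of the following conditions suffices.
\begin{itemize}
\item The constraints satisfy $0\le(L-1)a_{ri}\le b_r/(4W^2\Gamma)$ for all $r,i$. (Take $\bar x=0$.)
\item The polyhedron $\{x:Ax\le b\}$ contains a Euclidean ball of radius $2W\Gamma(L-1)$ centered in $[0,L-1]^d$. For comparison, this box has diameter $(L-1)\sqrt d$.
\end{itemize}

\begin{restatable}{theorem}{thmthree}\label{t3}
For every fixed $\eps\in(0,1)$ there are $W$ and $d_0$ with the following property. Consider the full first-order model with $d\ge d_0$ factors, any $L$ and $m$, and $W$-wide side constraints. For every $k\ge p$, a randomized polynomial-time algorithm returns a design with
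\[
\det S\ge e^{\phi_R}(1-\eps)^p .
\]
\end{restatable}

For saturated designs ($k=p$), this replaces $1/(\rho p)$ in \eqref{old} by $1-\eps$. Exact pricing followed by the rounding of \cite{Nik,SX} would guarantee about $1/e$.

\subsection{Organization.}
Section~\ref{sec2} proves Theorem~\ref{t1} and the hardness of pricing. Section~\ref{sec3} treats the relaxation under knapsack constraints and proves Theorem~\ref{t2}. Section~\ref{sec4} proves Theorem~\ref{t3} and is independent of Section~\ref{sec3}.

\section{Local search with approximate pricing.}\label{sec2}
We use two standard facts throughout. The first is the greedy form of reverse volume sampling~\cite{DW}.

\begin{lemma}\label{delete}
Given a design with $K\ge k$ points and matrix $S\succ0$, one can delete $K-k$ points so that the determinant is at least $\det S\cdot\binom kp/\binom Kp$.
\end{lemma}
\begin{proof}
The numbers $v^\top S^{-1}v$ sum to $p$ over the design. Deleting a point with the smallest one multiplies the determinant by at least $1-p/K=\binom{K-1}p/\binom Kp$. Repeat.
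\end{proof}

\begin{lemma}\label{sample}
Let $u$ be a random vector with $\|u\|^2\le R$ and $\E uu^\top\succeq I/R$. With probability at least $0.99$, the average of $uu^\top$ over $n\ge100R^4/\eps^2$ independent samples is $\succeq(1-\eps)\E uu^\top$.
\end{lemma}
\begin{proof}
The error has expected squared Frobenius norm at most $R^2/n$. By Markov's inequality its norm exceeds $\eps/R$ with probability at most $0.01$.
\end{proof}

\subsection{Analysis of the local search.}
The analysis follows \cite{MSTX}, except that we price once per step and work with an enlarged budget.

\thmone*
\begin{proof}
Let $K:=\max\{k,\lceil2p/\eps\rceil\}$. For $j=1,\dots,p$, let $v_j$ be the answer to \eqref{sub} for the orthogonal projector $G_j$ onto $\{v_1,\dots,v_{j-1}\}^\perp$. Start from these points, with repetitions to reach size $K$. In the Gram--Schmidt basis, the $j$-th coordinate of every $v\in\cP$ has square at most $\rho\|G_jv_j\|^2$. By Hadamard's inequality, every design of size $K$ has determinant at most $(K\rho)^p\prod_j\|G_jv_j\|^2$. This is at most $(K\rho)^p$ times the initial determinant.

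In each step, let $v$ be the answer to \eqref{sub} for $G=S^{-1}$. If
\[
v^\top S^{-1}v>\tau:=\frac{(1+\eps/2)p}{K-p+1},
\]
add $v$ and delete one point by Lemma~\ref{delete}. Otherwise stop. A step multiplies the determinant by at least $(1+\tau)(1-\frac p{K+1})=1+\frac{\eps p}{2(K+1)}$, so there are $O(K\ln(2K\rho)/\eps)$ steps.

At the end, $v^\top S^{-1}v\le\rho\tau$ for all $v\in\cP$. The AM--GM inequality gives $\det(S^{-1}M(\mu))^{1/p}\le\rho\tau/p$ for every $\mu$. Reducing to $k$ points by Lemma~\ref{delete} multiplies the determinant by at least $(k\gamma/K)^p$. The efficiency is therefore at least
\[
\frac{K-p+1}{K}\cdot\frac{\gamma}{(1+\eps/2)\rho}\ge\frac{(1-\eps)\gamma}\rho.\qedhere
\]
\end{proof}

\subsection{Hardness of the pricing problem.}
Pillai et al.\ use MAX-3LIN to rule out $\rho<2$ for a second-order model with diagonally dominant $G$. For general $G\succeq0$, the same starting point rules out every constant.

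\begin{proposition}\label{hard}
For the full second-order model with two levels and no side constraints, it is NP-hard to approximate \eqref{sub} within any constant factor.
\end{proposition}
\begin{proof}
An affine substitution lets us use the levels $\pm1$. Let $f$ be an average of terms $\pm x_ix_jx_l$, each with three distinct indices. For every $\eta>0$ it is NP-hard to distinguish $\max f\ge1-\eta$ from $\max f\le\eta$~\cite{Has}. Let $g_i:=\frac13\partial f/\partial x_i$, and let $3\pi_i$ be the fraction of terms containing $x_i$, which we may assume positive. Then $\sum_i\pi_i=1$ and $|g_i|\le\pi_i$. The function $P:=\sum_ig_i^2/\pi_i$ has the form $\bp(x)^\top G\bp(x)$ with $G\succeq0$.

By Cauchy--Schwarz, $P\ge(\sum_ix_ig_i)^2=f^2$, so $\max P\ge(1-\eta)^2$ in the first case. In the second case $|f|\le\eta$ on $[-1,1]^d$, because $f$ is odd and multilinear. For the sign vector $u$ of $(g_i(x))_i$, homogeneity gives
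\[
3P(x)\le u^\top\nabla f(x)=\tfrac12\big(f(x+u)-f(x-u)\big)-f(u)\le9\eta.\qedhere
\]
\end{proof}

\section{Continuous relaxation under knapsack constraints.}\label{sec3}
We show that a nearly optimal distribution can be built from designs that fix a few factors and choose the others independently. Pricing over these designs is tractable, and their infeasible outcomes can be repaired cheaply.

Assume the hypotheses of Theorem~\ref{t2} and scale the rows so that $b=\one$. In this section $\eps$ is a small rational and $d$ is large in terms of $\eps$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\ell,L,m,C$ but not on $\eps$. The symbol $o(\cdot)$ refers to $d\to\infty$. Note that $p=\binom{|F|}\ell+O(d^{\ell-1})=\Theta(d^\ell)$.

\subsection{A well-conditioned objective.}
Identify each monomial with its exponent vector $\beta$, and replace $x^\beta$ by $\binom x\beta:=\prod_i\binom{x_i}{\beta_i}$. As $\cM$ is closed under divisors, this is an invertible linear change of the design points, and it preserves efficiencies. Each $\binom x\beta$ is nonzero at some $x\in\cY$, and then $\beta\le x$. Hence $\cM\subseteq\cY$. In particular, each row $r$ has $a_{ri}>1/\ell$ for at most $\ell-1$ factors $i\in F$. Set these factors aside.

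For every other $i\in F$, round each nonzero $a_{ri}$ up to an integer power $\bar a_{ri}$ of $1+\eps$, and leave zeros unchanged. Let $w_i$ be the least power of $4$ that is at least $1+d\sum_r\bar a_{ri}$. Then $w_i=O(d)$ and
\begin{equation}\label{weight}
\sum_iw_ix_i=O(d)\qquad\text{for all }x\in[0,L-1]^d\text{ with }Ax\le\one .
\end{equation}
Let $H:=\{i:w_i>\eps^6d\}$. Group the remaining factors into \emph{types} according to their rounded columns. There are $O((\eps^{-1}\ln d)^m)$ types. Set aside those with fewer than $\sqrt d$ members, and call the others $F_1,\dots,F_T$. Type $t$ has size $d_t$ and common weight $w_{(t)}$. Put $F':=H\cup F_1\cup\dots\cup F_T$.

Let $y_i:=\sqrt{w_i}\,x_i$ for $i\in F'$, and $y_J:=\prod_{i\in J}y_i$. Rescale the coordinate of $\bp(x)$ indexed by an $\ell$-subset $J\subseteq F'$ so that it equals $y_J$. Let $z(x)$ be the vector of these coordinates.

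We use the harmonic polynomials of Boolean analysis on slices; see \cite{FM}. Let $\cH_{t,j}$ be the space of vectors $c$, indexed by the $j$-subsets of $F_t$, such that $\sum_{J\supseteq R}c_J=0$ whenever $R\subseteq F_t$ and $|R|<j$. For $j\le\ell$, counting equations gives $\dim\cH_{t,j}\ge(1-O(d^{-1/2}))\binom{d_t}j$. Inside the coordinates of $z$, define
\[
U:=\bigoplus_{\bj}\ \R^{\binom H{\ell-|\bj|}}\otimes\cH_{1,j_1}\otimes\dots\otimes\cH_{T,j_T},
\]
where $\bj\in\Z_+^T$ and $|\bj|:=\sum_tj_t\le\ell$. At most $\ell$ of the $j_t$ are nonzero, and $|F\setminus F'|\le d^{1/2+o(1)}$. Hence
\begin{equation}\label{codim}
p-\dim U=o(p/\ln d).
\end{equation}
For any distribution $\mu$ on $\{0,\dots,L-1\}^d$, let $M_U(\mu)$ be the compression of $M(\mu)$ to $U$. For an operator $N\succeq0$ on $U$, put $\Psi(N):=\ln\det(N+\eps I)$.

\begin{lemma}\label{reg}
There are a constant $c_0=O(1)$ and an efficiently samplable distribution $\mu_0$ on $\cY$ such that, for every $\mu$ on $\cY$, the mixture $\mu^+:=(1-c_0\eps)\mu+c_0\eps\mu_0$ satisfies $M(\mu^+)\succeq\eps d^{-O(1)}I$ and
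\[
\ln\det M(\mu)-o(p)\ \le\ \Psi(M_U(\mu))\ \le\ \ln\det M(\mu^+)+O(\eps p).
\]
\end{lemma}
\begin{proof}
The left inequality follows from Fischer's inequality, \eqref{codim} and $\|M(\mu)\|\le d^{O(1)}$. For the rest, it suffices that
\begin{equation}\label{ref}
M(\mu_0)\succeq d^{-O(1)}I\qquad\text{and}\qquad M_U(\mu_0)\succeq I/c_0 .
\end{equation}
Indeed, then $M_U(\mu^+)\succeq(1-c_0\eps)(M_U(\mu)+\eps I)$. The Schur complement of this block in $M(\mu^+)$ is $\succeq\eps d^{-O(1)}I$, so its log-determinant is at least $-o(p)$ by \eqref{codim}. We let $\mu_0$ be the equal mixture of two distributions, one for each condition in \eqref{ref}.

The first is uniform on $\cM\subseteq\cY$. The matrix $\big(\binom{\beta'}\beta\big)_{\beta,\beta'\in\cM}$ has an inverse with entries $\pm\binom{\beta'}\beta$, which are bounded by $2^\ell$. Since $w_i\ge1$, the moment matrix is $\succeq4^{-\ell}p^{-3}I$.

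For the second, write $a^*_i:=\max_ra_{ri}\le1/\ell$. We draw $B\subseteq F'$ with $\sum_{i\in B}a_i^*\le1/\ell$ and $\Pr[i\in B]=\Omega(1/w_i)$ for all $i\in F'$. With probability $1/2$, let $B$ be a uniform singleton. This serves the factors with $a_i^*>1/(2\ell)$, because $w_i\ge da_i^*$. Otherwise include each $i$ independently with probability $1/(4\ell w_i)$, and empty the set if its load $\sum_{i\in B}a_i^*$ exceeds $1/\ell$. The expected load is at most $1/(4\ell)$. By Markov's inequality, an included factor with $a_i^*\le1/(2\ell)$ survives with probability at least $1/2$.

The union $B^*$ of $\ell$ independent copies of $B$ contains any given $\ell$-set $J\subseteq F'$ with probability $\Omega(1/\prod_{i\in J}w_i)$. Let $x$ be the indicator of a uniform subset of $B^*$; it is feasible. Given $B^*$, the Fourier coefficient of $c^\top z(x)$ at an $\ell$-set $J\subseteq B^*$ is $\pm2^{-\ell}c_J\prod_{i\in J}\sqrt{w_i}$. Parseval's identity gives $\E(c^\top z(x))^2=\Omega(\|c\|^2)$.
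\end{proof}

\subsection{Product designs.}
For $h\in\{0,\dots,L-1\}^H$ and $q\in[0,1]^T$, define a distribution $\nu_{h,q}$ as follows. Set $x_H=h$, and $x_i=0$ outside $F'$. Independently for each $i\in F_t$, set $x_i=L-1$ with probability $q_t$ and $x_i=0$ otherwise. Call $(h,q)$ a \emph{profile} if $A\,\E x\le\one$. Write
\[
N(h,q):=M_U(\nu_{h,q}),\qquad\sigma_t:=w_{(t)}(L-1)^2q_t(1-q_t).
\]
For a profile, independence and \eqref{weight} give $\tr N(h,q)\le(\E\|y\|^2)^\ell=O(p)$.

\begin{lemma}\label{exch}
There are operators $E_{h,\bj}\succeq0$ with $\tr E_{h,\bj}\le\|y_H\|^{2(\ell-|\bj|)}\prod_td_t^{j_t}$ and the following property. Suppose that under $\mu$ we have $x_H=h$, and the blocks $x_{F_t}$ are independent and each is exchangeable. Then
\[
M_U(\mu)=\sum_\bj E_{h,\bj}\prod_t\kappa_t(j_t),\qquad
\kappa_t(j):=2^{-j}\,\E\prod_{u=1}^j(y_{i_{2u-1}}-y_{i_{2u}})^2 ,
\]
where $i_1,\dots,i_{2j}\in F_t$ are distinct. For $\mu=\nu_{h,q}$ we have $\kappa_t(j)=\sigma_t^j$.
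\end{lemma}
\begin{proof}
Let $c\in\cH_{t,j}$ and $c'\in\cH_{t,j'}$ with $j\ge j'$. For subsets of $F_t$ of sizes $j$ and $j'$, the moment $\E[y_Jy_{J'}]$ depends only on $|J\cap J'|$. It can therefore be written as $\sum_{u\le j'}\theta_u\binom{|J\cap J'|}u$, and
\[
\E\Big[\sum_Jc_Jy_J\sum_{J'}c'_{J'}y_{J'}\Big]
=\sum_{|R|\le j'}\theta_{|R|}\Big(\sum_{J\supseteq R}c_J\Big)\Big(\sum_{J'\supseteq R}c'_{J'}\Big).
\]
This is $0$ if $j>j'$, and $\theta_jc^\top c'$ if $j=j'$. The coefficient vector of $\prod_u(y_{i_{2u-1}}-y_{i_{2u}})$ lies in $\cH_{t,j}$ and has squared norm $2^j$. Testing with it gives $\theta_j=\kappa_t(j)$.

By independence, the formula holds with $E_{h,\bj}$ equal to $\eta\eta^\top\otimes I$ on the summand $\bj$ of $U$ and zero on the others, where $\eta=(y_J)_{J\subseteq H,\,|J|=\ell-|\bj|}$. The trace bound and the last claim are immediate.
\end{proof}

\begin{lemma}\label{struct}
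For every $\mu$ on $\cY$, some convex combination $N^*$ of the matrices $N(h,q)$ of profiles has $\Psi(N^*)\ge\Psi(M_U(\mu))-O(\eps p)$.
\end{lemma}
\begin{proof}
Permutations within the types act orthogonally on $U$, although they need not preserve $\cY$. By concavity, averaging $M_U(\mu)$ over them does not decrease $\Psi$.

Fix $x\in\cY$ and permute it uniformly within each type. Lemma~\ref{exch} applies with $h=x_H$. Let $q_t$ be the mean of $x_i/(L-1)$ over $F_t$. Then $\kappa_t(j)$ is an average of nonnegative terms over $2j$ indices drawn without replacement. With replacement, the average would be the $j$-th power of the empirical variance of $y_{F_t}$, and this variance is at most $\sigma_t$. Indices drawn with replacement are distinct with probability $1-O(d^{-1/2})$. Hence $\kappa_t(j)\le(1+o(1))\sigma_t^j$ for $1\le j\le\ell$, while $\kappa_t(0)=1$.

Columns of one type agree entrywise within a factor $1+\eps$, so $(h,q/(1+\eps))$ is a profile. This scaling divides each $\sigma_t$ by at most $1+\eps$. The matrix $M_U$ of the permuted point is thus $\preceq(1+O(\eps))N(h,q/(1+\eps))$. Average over $x\sim\mu$.
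\end{proof}

\subsection{Solving the pricing problem for product designs.}
The next proof uses the exhaustive sampling method of \cite{AKK,LMM}. It runs in polynomial time because $T$ is polylogarithmic in $d$.

\begin{lemma}\label{price}
Given $0\preceq G\preceq I/\eps$ on $U$, one can find in polynomial time a profile that maximizes $\langle G,N(h,q)\rangle$ up to an additive $O(\eps p)$.
\end{lemma}
\begin{proof}
By \eqref{weight}, $h$ has $O(\eps^{-6})$ nonzero entries, so we can try every $h$. Put $u_t:=d_t\sigma_t/d$. By \eqref{weight}, $\|u\|_1\le R$ for an explicit $R=O(1)$. Lemma~\ref{exch} and its trace bound give
\[
\langle G,N(h,q)\rangle=\frac p\eps\sum_{j=0}^\ell g_j(u,\dots,u),
\]
where $g_j$ is a symmetric $j$-linear form with coefficients in $[0,O(1)]$. Call the $O(T^{\ell})$ linear forms $g_j(e_{t_1},\dots,e_{t_{j-1}},\cdot)$ the \emph{fibers}.

Let $u^*$ come from the best profile for this $h$. Draw $n=O(\eps^{-4}\ln(T+2))$ independent vectors, each equal to $Re_t$ with probability $u_t^*/R$ and to $0$ otherwise. By Hoeffding's inequality, with positive probability their average $\hat u$ has $|f(\hat u)-f(u^*)|\le\eps^2$ for every fiber $f$. We try all $(T+1)^n=d^{o(1)}$ outcomes.

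For each $\hat u$, seek a profile $(h,q)$ with $f(u)\ge f(\hat u)-2\eps^2$ for every fiber. Replace $q_t(1-q_t)$ by its piecewise linear interpolant at the multiples of $d^{-2}$. The interpolant is concave and the fibers have nonnegative coefficients, so this is a linear program. Round its solution down to multiples of $d^{-2}$, which keeps it a profile. Since $\sum_td_tw_{(t)}/d=O(d)$, interpolation and rounding change $u$ by $O(1/d)$ in $\ell_1$-norm.

For the right $\hat u$, the program is feasible and yields $f(u)\ge f(u^*)-4\eps^2$ for every fiber. Change the arguments of $g_j$ from $u^*$ to $u$ one at a time. Both vectors are nonnegative with $\ell_1$-norm at most $R$, so the value drops by at most $O(\eps^2)$. Return the best profile found.
\end{proof}

\subsection{Restoring feasibility.}
\begin{lemma}\label{repair}
For every profile there is an efficiently samplable distribution $\nu'$ on $\cY$ with $N(h,q)\preceq(1+\eps)M_U(\nu')+E$, where $E\succeq0$ and $\tr E=O(\eps^2p)$.
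\end{lemma}
\begin{proof}
Draw $x\sim\nu_{h,q}$. Fix a row $r$, and order the factors of $F'\setminus H$ by nonincreasing $a_{ri}/w_i$. Put $X_j:=\sum_{i\le j}w_ix_i$ and $D:=\max_{j\ge0}(X_j-\E X_j)$. These factors have $w_i\le\eps^6d$, so Doob's inequality and \eqref{weight} give $\E D^2=O(\eps^6d^2)$.

Set to zero the shortest prefix with $X_j\ge D$. The weight removed is at most $D+L\eps^6d$. Afterwards, the $j$-th prefix sum is at most $\E X_j$ for every $j$. Summation by parts shows that the new load of row $r$ is at most $a_r^\top\E x\le1$.

Compute these prefixes for all rows from the same $x$, and set all of them to zero. The result $x'$ lies in $\cY$, and $\E\|y-y'\|^4=O(\eps^6d^2)$. The variable $\|y\|^2/d$ is a sum of independent terms in $[0,O(1)]$ with total mean $O(1)$, so its moments of fixed order are $O(1)$. By Cauchy--Schwarz, $\Delta:=z(x)-z(x')$ satisfies
\[
\E\|\Delta\|^2\le\E\big[\|y-y'\|^2\|y\|^{2\ell-2}\big]=O(\eps^3p).
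\]
Take expectations in $z(x)z(x)^\top\preceq(1+\eps)z(x')z(x')^\top+(1+1/\eps)\Delta\Delta^\top$ and compress to $U$.
\end{proof}

\thmtwo*
\begin{proof}
If $d$ is bounded, list $\cY$ and apply Theorem~\ref{t1} with $\rho=1$. Otherwise we use the Frank--Wolfe method. Start from $N=N(0,0)=0$. In each step, put $G=(N+\eps I)^{-1}$ and let $N'$ be the matrix of the profile given by Lemma~\ref{price}. If $\langle G,N'-N\rangle\ge\eps p$, replace $N$ by $N+p^{-2}(N'-N)$. Otherwise stop.

Since $\|N'-N\|_F=O(p)$, a step increases $\Psi$ by at least $\eps/p-O(\eps^{-2}p^{-2})\ge\eps/(2p)$. Also $-p\ln(1/\eps)\le\Psi(N)\le O(p)$, so the number of steps is polynomial. The $\sqrt{w_i}$ are integers, the projector onto $U$ is rational and the profiles lie on a grid, so all numbers have polynomial length.

At the end, concavity gives $\Psi(N^*)\le\Psi(N)+\langle G,N^*-N\rangle\le\Psi(N)+O(\eps p)$ for every convex combination $N^*$ of profile matrices. Apply Lemma~\ref{repair} to each profile in $N$, and let $\mu$ be the resulting mixture on $\cY$. Adding $E\succeq0$ increases $\Psi$ by at most $\tr E/\eps$, so $\Psi(N)\le\Psi(M_U(\mu))+O(\eps p)$. Lemmas~\ref{reg} and~\ref{struct} now give
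\[
\ln\det(kM(\mu^+))\ge\phi_R-O(\eps p).
\]
By Lemma~\ref{sample}, with probability at least $0.99$ the same bound holds for the empirical distribution of polynomially many samples from $\mu^+$. Apply Theorem~\ref{t1} with $\rho=1$ to this list, and rescale $\eps$.
\end{proof}

\section{First-order model with wide side constraints.}\label{sec4}
For the first-order model, we would like the factors to be uncorrelated and to have the right means. Independent rows achieve this only on average. We instead correlate the rows so that the centered columns are nearly orthogonal, while each single row stays random enough to satisfy the side constraints. The means may differ from factor to factor and range from order $1/d$ to $1/2$. Constants in $O(\cdot)$ are absolute in this section.

\subsection{Blocks of constant size.}
Let $Q$ be an odd prime. A \emph{difference matrix} is a square matrix over $\Z_Q$ in which the difference of any two distinct columns takes all values equally often. Butson~\cite{But} constructed them in every order $2^iQ^j$ with $0\le i\le j$. As $\ln(2Q)/\ln Q$ is irrational, the ratio of consecutive such orders tends to $1$. We also use Pippenger's theorem \cite[Section 4.7]{AS}: for fixed $h$, an $h$-uniform $\Delta$-regular hypergraph with all codegrees $o(\Delta)$ has a matching covering all but an $o(1)$ fraction of its vertices.

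An \emph{$(\alpha,\eps)$-block} of order $n$ is an $n\times n$ matrix $Y$ with entries in $[-\alpha,1-\alpha]$ and zero column sums, such that $Y^\top Y$ has at least $(1-\eps)n$ eigenvalues that are at least $(1-\eps)n\alpha(1-\alpha)$.

We need the next lemma only as a tool and claim no priority for it. Its flattening and packing of a spectrum are in the spirit of constructions of flat polynomials~\cite{Kah,OAI}, and its last step is the classical Kronecker sum~\cite{HSS}.

\begin{lemma}\label{block}
For rational $\alpha\in(0,1)$ and $\eps>0$, rational $(\alpha,\eps)$-blocks exist in all large orders.
\end{lemma}
\begin{proof}
\emph{Step 1: a function with dyadic Fourier coefficients.} Let $n_0\alpha$ be an integer. Attach an independent uniform sign $\theta_w$ to each sign string $w$ of length less than $J$. Walk from the empty string, appending $\theta_w$ when at $w$. A position starts at $\alpha$ and moves by $\theta_w/n_0$ at each step until it reaches $0$ or $1$. The final position minus $\alpha$ is
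\[
f_0(\theta)=\frac1{n_0}\sum_w\theta_w\prod_{j=1}^{|w|}\frac{1+w_j\theta_{w_1\cdots w_{j-1}}}2,
\]
summed over the strings at which the position has not stopped. The function $f_0$ has values in $[-\alpha,1-\alpha]$ and mean zero, and $\E f_0^2\to\alpha(1-\alpha)$ as $J\to\infty$. Fix a large $J$. Different strings contribute different monomials. Identifying the domain with $\F_2^D$, we thus have $f_0(\theta)=\sum_{t\in\Sigma_0}c_t(-1)^{t\cdot\theta}$, where $0\notin\Sigma_0$ and $|c_t|=2^{-e_t}/n_0$ for integers $e_t\ge0$.

\emph{Step 2: equal coefficients.} For $s\in\Sigma_0$, put $n_s:=D+e_s$ and choose an $\F_2$-linear surjection $\pi_s:\F_{2^{n_s}}\to s^\perp$. With new variables $u_s,v_s\in\F_{2^{n_s}}$, define
\[
f:=f_0\Big(\theta+\sum_s\pi_s(u_sv_s)\Big)=\sum_tc_t(-1)^{t\cdot\theta}\prod_{s\ne t}(-1)^{t\cdot\pi_s(u_sv_s)} .
\]
It has the same distribution as $f_0$. For $s\ne t$, the bilinear form $t\cdot\pi_s(uv)$ is nondegenerate, so all Fourier coefficients of $(-1)^{t\cdot\pi_s(uv)}$ have modulus $2^{-n_s}$. Different $t$ give disjoint spectra. Hence all nonzero Fourier coefficients of $f$ have modulus $2^{D-\sum_sn_s}/n_0$. Let $\Sigma\not\ni0$ be the spectrum of $f$.

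\emph{Step 3: packing.} Consider the hypergraph on $\F_2^\nu\setminus\{0\}$ whose edges are the images of $\Sigma$ under injective linear maps. The group $\mathrm{GL}_\nu(\F_2)$ preserves it and is $2$-transitive on the vertices. So it is regular, of degree $\Delta$ say, with codegrees $\Delta(|\Sigma|-1)/(2^\nu-2)$. As $\nu\to\infty$, Pippenger's theorem gives maps $\varphi_1,\dots,\varphi_R$ with disjoint images of $\Sigma$ and $R|\Sigma|=(1-o(1))2^\nu$. For $i,j\le R$ and $x,y\in\F_2^\nu$, put
\[
Y_{(i,x),(j,y)}:=f(\varphi_j^\top x+\varphi_i^\top y).
\]
With $\chi_s:=((-1)^{s\cdot x})_x$, this reads
\[
Y=\sum_{i,j}\sum_{t\in\Sigma}\hat f(t)\,(e_i\otimes\chi_{\varphi_jt})(e_j\otimes\chi_{\varphi_it})^\top .
\]
The left vectors are pairwise orthogonal and have zero sums, and the right vectors are pairwise orthogonal. Thus $Y$ has order $R2^\nu$ and zero column sums, and $Y^\top Y$ has $R^2|\Sigma|=(1-o(1))R2^\nu$ eigenvalues equal to $4^\nu\E f^2/|\Sigma|\ge R2^\nu\E f^2$. This gives blocks of arbitrarily large order with arbitrarily small error.

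\emph{Step 4: all large orders.} Pad such a block with zeros to the next prime order $Q$. By the prime number theorem, this changes the order by a factor $1+o(1)$. For a difference matrix $B$ of order $n$ over $\Z_Q$, the matrix with entry $Y_{u+B_{tc},\,j}$ in row $(u,t)$ and column $(j,c)$ has Gram matrix $nY^\top Y\otimes I_n$. It is a block of order $Qn$ with the same error. Butson's orders and one more padding give all large orders.
\end{proof}

\subsection{A nearly orthogonal design with prescribed means.}
We place copies of the blocks on windows of different lengths. A prefix code keeps the different scales orthogonal, as it does for wavelet packets~\cite{CW}. Write $v_i:=q_i(1-q_i)$.

\begin{lemma}\label{assemble}
Let $1/\eps$ be a large integer. There are $Q$ and $C_0$, depending only on $\eps$, with the following property. For large $d$, for $d<k\le3d$ and for $q\in[C_0/d,1/2]^d$, one can sample in polynomial time a $0/1$ matrix $X$ with $d$ columns and at most $k$ rows such that:
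\begin{enumerate}
\item[(i)] every row $x$ has mean $q$, and $\ln\E e^{a^\top(x-q)}\le10Q\sum_ia_i^2v_i$ whenever $\|a\|_\infty\le1/(4Q)$;
\item[(ii)] with probability at least $0.9$, the matrix $Z$ with entries $(X_{ji}-q_i)/\sqrt{v_i}$ has $(1-O(\sqrt\eps))d$ singular values that are at least $(1-O(\eps^{1/4}))\sqrt k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{block}, fix an odd prime $Q$ and an $(\alpha,\eps)$-block $Y^\alpha$ of order $Q$ for each multiple $\alpha\in(0,1/2]$ of $\eps^3$. There is a constant $\Lambda$ such that, for every $y\ge\Lambda$, the interval $[(1-\eps)y,y]$ contains the order of a difference matrix over $\Z_Q$. Applying this to $y/Q^j\in[\Lambda,Q\Lambda)$ gives a number
\[
\lambda(y)=Q^jn\in[(1-\eps)y,y],
\]
where $n\le Q\Lambda$ is the order of a difference matrix $B^n$. All these matrices have constant size. Put $N:=\lambda(k/Q)$, and index the rows by $(u,t)\in\Z_Q\times\{0,\dots,N-1\}$.

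\emph{Classes.} Assign to factor $i$ a density $\alpha$ and a length $\lambda=Q^jn$ by
\[
(\alpha,\lambda):=
\begin{cases}
\big(\eps^3\lfloor q_i/\eps^3\rfloor,\ N\big)&\text{if }q_i\ge\eps^2,\\
\big(\eps,\ \lambda((1-\eps)q_iN/\eps)\big)&\text{if }q_i<\eps^2 .
\end{cases}
\]
Let $g:=\lfloor N/\lambda\rfloor$. In the first case $g=1$, and in the second $\lambda\le\eps N$. In both cases,
\begin{equation}\label{class}
g\lambda\ge(1-\eps)N,\qquad0\le q_i-\alpha/g\le\eps^2,\qquad\lambda\alpha(1-\alpha)\ge(1-\eps)^3Nv_i .
\end{equation}
Taking $C_0$ and $d$ large makes all lengths well defined, with $j\ge j_0$ for any prescribed constant $j_0$.

\emph{Packets.} Divide the factors with the same triple $(\alpha,j,n)$ into \emph{packets} of size $Qng$. This size lies between $(1-\eps)^2kQ^{-j}$ and $kQ^{-j}$. For a suitable $j_0$, at most $\sum_{j\ge j_0}\eps^{-3}Q\Lambda\,kQ^{-j}\le\eps d$ factors are left over. The sum of $Q^{-j}$ over all packets is at most $(1-\eps)^{-2}$. Dissolve packets until this sum is at most $1$, which leaves over $O(\eps d)$ more factors. By Kraft's inequality, we can give each remaining packet a word $\omega\in\Z_Q^j$ so that no packet's word is a prefix of another's.

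Split each packet into $n$ \emph{strips}, indexed by the columns $c$ of $B^n$, and each strip into $g$ \emph{cells} of $Q$ factors. The \emph{windows} of the packet are the intervals $\{l\lambda,\dots,(l+1)\lambda-1\}$ for $0\le l<g$. Independently for each strip, choose a uniform bijection from its cells to the windows and an independent uniform shift $\tau\in\Z_Q$. The \emph{phase} of the strip is
\[
\psi(t):=\tau+\sum_{l=1}^j\omega_lt_l+B^n_{\lfloor t/Q^j\rfloor\bmod n,\ c}\ \in\Z_Q,
\]
where $t_1,t_2,\dots$ are the base-$Q$ digits of $t$, lowest first.

\emph{The matrix.} If factor $i$ has position $i'$ in a cell with window $I$, put
\[
V_{(u,t),i}:=(1-\eps)\,\one[t\in I]\,Y^\alpha_{u+\psi(t),\,i'},\qquad
\zeta_{(u,t),i}:=V_{(u,t),i}+\alpha\one[t\in I].
\]
For leftover factors, put $V=\zeta=0$. Entries of $\zeta$ lie in $[0,1-\eps/2]$. An entry with $i$ in a packet and $t<g\lambda$ has mean $\alpha/g$, and all other entries vanish. By \eqref{class}, the numbers
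\[
\xi_{(u,t),i}:=q_i+\zeta_{(u,t),i}-\E\zeta_{(u,t),i}
\]
lie in $[0,1]$. Given the choices so far, let the entries of $X$ be independent Bernoulli variables with these means.

\emph{Proof of (i).} Fix a row. Its mean is $q$ by construction. With $a_i':=a_i+a_i^2\ge e^{a_i}-1$, we have $\E[e^{a^\top x}\mid\xi]\le e^{a'^\top\xi}$. Different strips contribute independent sums $R=\sum_ia_i'\zeta_i$. Each has at most $Q$ nonzero terms, since the windows of a strip are disjoint. Hence $|R|\le1$ and
\[
\ln\E e^{R-\E R}\le\E R^2\le4Q\sum_{i\text{ in the strip}}a_i^2q_i .
\]
Altogether $\ln\E e^{a^\top(x-q)}\le(4Q+1)\sum_ia_i^2q_i$, and $q_i\le2v_i$.

\emph{Proof of (ii).} We claim that columns of $V$ in different cells are orthogonal. Let the cells have windows $I,I'$ and phases $\psi,\psi'$. Blocks have zero column sums, so it suffices that $\psi-\psi'$ takes all values equally often on $I\cap I'$.

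In one packet, either the windows are disjoint, or they coincide and the strips differ. In the latter case the difference matrix gives the claim. For two packets with $j\le j'$, the words differ in a position $l\le j$. Varying the digit $t_l$ changes neither membership in the windows nor the two difference-matrix terms. It moves $\psi-\psi'$ through all of $\Z_Q$, because $Q$ is prime. This proves the claim.

The columns of one cell have Gram matrix $(1-\eps)^2\lambda(Y^\alpha)^\top Y^\alpha$. Let $Z^0$ be $V$ with column $i$ divided by $\sqrt{v_i}$. By \eqref{class}, $Z^0$ has $(1-O(\eps))d$ squared singular values that are at least $(1-\eps)^7k$.

Given the bijections and shifts, the mean of $(Z-Z^0)_{(u,t),i}$ does not depend on $u$, while $Z^0_{(u,t),i}$ sums to zero over $u$. So $\E\langle Z-Z^0,Z^0\rangle=0$. Each entry of $Z$ has second moment $1$, and therefore
\[
\E\|Z-Z^0\|_F^2=\E\|Z\|_F^2-\E\|Z^0\|_F^2=O(\eps kd).
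\]
With probability at least $0.9$, only $O(\sqrt\eps d)$ singular values of $Z-Z^0$ exceed $\eps^{1/4}\sqrt k$. Weyl's inequality gives (ii).
\end{proof}

\subsection{Completing the design.}
\thmthree*
\begin{proof}
We may assume that $1/\eps$ is a large integer, and it suffices to reach efficiency $1-O(\eps^{1/4})$. We may also assume $k<2p$. Indeed, $\det^{1/p}$ is superadditive and $e^{\phi_R/p}$ is proportional to $k$. A larger budget is thus served by one design of size in $[p,2p)$ and copies of one design of size $p$. The construction below succeeds with probability at least $3/4$, so both are found with probability at least $1/2$.

Divide the levels by $L-1$ and multiply $A$ by $L-1$. Now $\cK\subseteq[0,1]^d$, and every $0/1$ point of $\cK$ is an experiment. For $\mu$ with mean $q\in\cK$, Hadamard's inequality gives $\det M(\mu)=\det\operatorname{Cov}(\mu)\le\prod_iq_i(1-q_i)$. If $q^*$ maximizes this product over $\cK$, then
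\begin{equation}\label{upper}
e^{\phi_R}\le k^p\prod_iq_i^*(1-q_i^*).
\end{equation}

\emph{Choosing the means.} Clip the coordinates of $(1-\eps)q^*+\eps\bar x$ to $[C_0/d,1-C_0/d]$. The resulting point $q$ has $v_i\ge(1-\eps)q_i^*(1-q_i^*)$ by concavity. Clipping changes $a_r^\top q$ by at most $C_0s_r$, so row $r$ has slack at least $(\eps W-C_0)s_r$.

To find such a point, compute numbers $\tilde s_r\in[s_r/2,s_r]$. Then maximize $\sum_i\ln v_i$, up to an additive $\eps$, over the clipped box subject to slacks at least $(\eps W-C_0)\tilde s_r$. Both tasks are convex programs. By \eqref{upper}, we obtain $q$ with
\begin{equation}\label{means}
k^p\prod_iv_i\ge(1-O(\eps))^pe^{\phi_R},\qquad b_r-a_r^\top q\ge W's_r,
\end{equation}
where $W':=(\eps W-C_0)/2$. Replacing $x_i$ by $1-x_i$ where necessary, assume $q_i\le1/2$. This changes neither determinants, nor slacks, nor the $s_r$.

\emph{Most rows are feasible.} Call a $0/1$ point $x$ \emph{safe} if $a_r^\top x\le b_r-\|a_r\|_\infty$ for all $r$. A safe point is feasible and stays so if one coordinate is changed. Sample $X$ by Lemma~\ref{assemble}. For $a_r\ne0$, part (i) applies to $a=\Gamma a_r/(4Qs_r)$, and its bound is at most $\Gamma$. Hence each row of $X$ is unsafe with probability at most
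\[
m\exp\big(\Gamma-(W'-1)\Gamma/(4Q)\big)\le\eps,
\]
provided $W$ is large in terms of $\eps$. The same holds for a vector of independent Bernoulli$(q_i)$ variables, which also satisfies (i).

With probability at least $0.9$, at most $10\eps k$ rows are unsafe. Delete them. Let $\Theta:=\sum(z-\bar z)(z-\bar z)^\top$ be the scatter matrix of the remaining rows $z$ of $Z$, where $\bar z$ is their mean. It differs from $Z^\top Z$ by a matrix of rank at most $10\eps k+1$. By (ii), for some integer $h=\Theta(\sqrt\eps d)$, it has $d-h$ eigenvalues that are at least $\beta k$, where $\beta=1-O(\eps^{1/4})$.

\emph{A pool of feasible pairs.} Draw $x,x'$ independently, with independent Bernoulli$(q_i)$ coordinates. Let $\mathcal B$ be the event that one of them is infeasible. Put $u_i:=(x_i-x'_i)/\sqrt{2v_i}$ outside $\mathcal B$, and $u:=0$ on $\mathcal B$. We claim that $\E uu^\top\succeq I/2$.

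Let $f:=\sum_ic_i(x_i-x_i')$ and $J:=\{i:x_i\ne x_i'\}$. Conditioning on $i\in J$ affects only the $i$-th coordinates, so $\Pr[\mathcal B\mid i\in J]\le2\eps$. Given $x+x'$, the variable $f$ is a sum of independent random signs with coefficients $c_i$, $i\in J$. Its conditional fourth moment is at most $3(\sum_{i\in J}c_i^2)^2$. Cauchy--Schwarz and then Jensen's inequality give
\[
\E[f^2\one_{\mathcal B}]\le\sqrt3\sum_ic_i^2\Pr[i\in J]\sqrt{\Pr[\mathcal B\mid i\in J]}\le\sqrt{6\eps}\,\E f^2\le\tfrac12\E f^2 .
\]
This proves the claim. Since $\|u\|^2\le d^2$, Lemma~\ref{sample} gives, with probability at least $0.99$, a polynomial pool of pairs over which $uu^\top$ has average $\succeq I/4$.

\emph{Filling the missing directions.} Let $e_j(\Theta)$ be the $j$-th elementary symmetric function of the eigenvalues $\theta_1,\dots,\theta_d$ of $\Theta$. In an eigenbasis,
\[
e_{j+1}(\Theta+uu^\top)=e_{j+1}(\Theta)+\sum_iu_i^2\,e_j\big((\theta_l)_{l\ne i}\big).
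\]
The last sum has average at least $(d-j)e_j(\Theta)/4$ over the pool. For $j=d-h,\dots,d-1$, choose a pair that maximizes $e_{j+1}(\Theta+uu^\top)$, add it to the design, and replace $\Theta$ by $\Theta+uu^\top$. The chosen $u$ is nonzero, so the pair is feasible. Adding the pair increases the true scatter matrix by at least $uu^\top$. The final scatter matrix therefore has determinant at least $4^{-h}h!\,(\beta k)^{d-h}$.

Repeat points to reach exactly $k+2h$ experiments, which can only increase the scatter matrix. The determinant of a first-order information matrix is the number of points times the determinant of their scatter matrix in the original coordinates. Here it is at least $k\,4^{-h}h!\,(\beta k)^{d-h}\prod_iv_i$. Deleting $2h$ points by Lemma~\ref{delete} loses at most a factor $\binom{p+2h}{2h}$. Both this factor and $(4k)^h/h!$ are $\exp(O(\sqrt\eps\ln(1/\eps)\,d))$. Hence
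\[
\det S\ge(1-O(\eps^{1/4}))^p\,k^p\prod_iv_i ,
\]
and \eqref{means} completes the proof.
\end{proof}

\section{Conclusion.}
Approximate pricing costs only its own factor $\rho$, whatever the budget. For full models under a fixed number of knapsack constraints this factor can be avoided, even where pricing has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. For first-order models with wide side constraints the rounding loss can be avoided too, so saturated designs are asymptotically as efficient as continuous ones.

The constants in Theorems~\ref{t2} and~\ref{t3} are large, and we make no claim about performance at the sizes tested in \cite{PPFLSX}. We do not know whether the lower bound on the nonzero coefficients can be dropped from Theorem~\ref{t2}, or whether Theorem~\ref{t3} extends to second-order models.

\begin{thebibliography}{99}\small
\bibitem{ACG} S. Ahipasaoglu, S. Cipolla, J. Gondzio. A column generation approach to exact experimental design. arXiv:2507.03210, 2025.
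\bibitem{AS} N. Alon, J. Spencer. \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{AKK} S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{BX} N. Bansal, Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.
\bibitem{But} A. T. Butson. Generalized Hadamard matrices. \emph{Proc. Amer. Math. Soc.} 13:894--898, 1962.
\bibitem{CW} R. Coifman, M. V. Wickerhauser. Entropy-based algorithms for best basis selection. \emph{IEEE Trans. Inform. Theory} 38, 1992.
\bibitem{DW} M. Derezi\'nski, M. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{DEFM} M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. SODA 2015.
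\bibitem{Fed} V. V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem{FM} Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175, 2019.
\bibitem{FHS} F. Freise, H. Holling, R. Schwabe. Optimal designs for two-level main effects models on a restricted design region. arXiv:1808.06901, 2018.
\bibitem{FS} F. Freise, R. Schwabe. Optimal designs for $K$-factor two-level models with first-order interactions on a symmetrically restricted design region. arXiv:1811.12853, 2018.
\bibitem{Has} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
\bibitem{HSS} A. Hedayat, N. Sloane, J. Stufken. \emph{Orthogonal Arrays: Theory and Applications}. Springer, 1999.
\bibitem{Kah} J.-P. Kahane. Sur les polyn\^omes \`a coefficients unimodulaires. \emph{Bull. London Math. Soc.} 12, 1980.
\bibitem{Lad} A. Laddha. An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209, 2026.
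\bibitem{LZ} L. C. Lau, H. Zhou. A local search framework for experimental design. arXiv:2010.15805, 2020.
\bibitem{LMM} R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
\bibitem{MSTX} V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. COLT 2019.
\bibitem{Nik} A. Nikolov. Randomized rounding for the largest simplex problem. STOC 2015.
\bibitem{OAI} OpenAI. Asymptotically minimal maxima of real Littlewood polynomials. Preprint, github.com/openai/math, 2026.
\bibitem{PPFLSX} A. Pillai, G. Ponte, M. Fampa, J. Lee, M. Singh, W. Xie. Computing experiment-constrained D-optimal designs. arXiv:2411.01405, 2024.
\bibitem{PFL} G. Ponte, M. Fampa, J. Lee. Computing D-optimal solutions for huge-scale linear and quadratic response-surface models. arXiv:2309.04009, 2023.
\bibitem{SX} M. Singh, W. Xie. Approximation algorithms for D-optimal design. \emph{Math. Oper. Res.} 45, 2020.
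\end{thebibliography}
\end{document}
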